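# Capacity of Linear Readouts under Partial Invariance: How Many Objects can be Linearly Classified Under a Limited Range of Views?

Claude

*Autonomous unpublished manuscript*

## Abstract

Farrell, Bordelon, Trivedi and Pehlevan showed that a linear readout which must classify entire group orbits can use only the subspace fixed by the group. For a convolutional layer, this leaves one dimension per channel. We ask how far their theorem extends when only some views must be classified. For $C$ channels of size $m\times m$ and an $L\times L$ window of shifts, the largest possible fraction of separable dichotomies is given exactly by Cover's formula in dimension $C(m-L+1)^2$, provided $m-L$ is even. Bounded shifts therefore cost only a strip of boundary neurons. We determine, up to constants, how much of this capacity remains at each margin. For band-limited signals on the circle, every proper arc of rotations leaves a capacity proportional to the full dimension. In the opposite direction, we prove for every compact group that a spectral gap of the view set forces the capacity down, with a bound that is optimal up to a logarithmic factor. Consequently, a fixed generic set of planar rotations asymptotically costs nothing, whereas a fixed set of spatial rotations can cost nearly everything.

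## 1 Introduction

Recognition systems are rarely asked to tolerate every transformation in a group. Images are shifted by a few pixels during training, and a handwritten digit keeps its identity under a small rotation but may lose it under a half turn. In such cases the representation is equivariant to a whole group, while the labels are invariant only to a subset of it.

When that subset is the whole group, the expressivity of a linear readout is understood. Farrell et al. (2021) proved that Cover's (1965) count of separable dichotomies holds with the dimension $N$ replaced by the dimension $N_0$ of the fixed subspace. Their theorem also applies to subgroups. For a window of shifts, however, it locates the VC dimension only between $N_0$ and $N$.

One might expect $\ell$ views to divide the capacity of a convolutional layer by about $\ell$, as a subgroup of order $\ell$ does. We show that this is far from true. Our contributions are as follows:

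- We give an exact function counting theorem for windows of shifts (Theorem 1). It contains Cover's formula and the formula of Farrell et al. as its two extreme cases.
- We find the trade-off between capacity and margin, up to constants (Theorem 2).
- We show that partial invariance to planar rotations leaves a capacity of order $N$ (Theorem 3).
- We prove that $\ell$ views with mixing parameter $\lambda$ leave a VC dimension of at most $O\big((1+N_0+\lambda N)\log^{3/2}(2\ell)\big)$, with no assumption on the objects or the margin (Theorem 4).

### 1.1 Related works

Two lines of research are closest to ours. The first extends perceptron capacity to structured data. Chung et al. (2018) treat randomly oriented manifolds, Rotondo et al. (2020) treat random multiplets, and Farrell et al. (2021) treat complete orbits. Shao et al. (2022) study VC dimensions under group invariance, and Dirksen et al. (2026) study memorization by invariant networks. Our objects are incomplete orbits that share one set of views, and we maximize over their positions.

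The second line concerns partial data augmentation. Tahmasebi et al. (2026) show that averaging a projection estimator over $\ell$ random group elements gives a risk governed by the effective dimension $N_0+N/\ell$. Theorem 4 is similar in spirit. However, our readouts are arbitrary and separability is insensitive to scale, so a small error in the averaging operator does not by itself limit capacity.

Several of our tools are classical. The shift property of exponentials underlies Prony's method and ESPRIT (Roy & Kailath, 1989). The polynomial in Lemma 2 belongs to a family studied by Suffridge (1976). Further sources are named where they are used.

## 2 Problem formulation

Let $\pi$ be a representation of a compact group $G$ on $\mathbb R^N$, which we may take to be orthogonal. Its Haar average $\langle\pi\rangle$ projects onto the fixed subspace, of dimension $N_0$. Objects are represented by **anchors** $r^1,\dots,r^P\in\mathbb R^N$.

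Given a **view set** $S\subseteq G$, a dichotomy $y\in\{\pm1\}^P$ is **separable on $S$** if some $w$ satisfies
$$y^\mu\, w^\top\pi(g)r^\mu>0\qquad\text{for all } g\in S,\ \mu\in[P].$$
The anchors are **shattered** if every dichotomy is separable. We write $\mathrm{VC}(\pi,S)$ for the largest number of anchors that can be shattered. This number cannot increase when $S$ grows, is unchanged when $S$ is translated, and is superadditive under direct sums of representations.

For $P$ points in general position in $\mathbb R^D$, Cover's theorem gives the fraction of separable dichotomies as
$$f(P,D)=2^{1-P}\sum_{k=0}^{D-1}\binom{P-1}{k}.$$
For arbitrary points this is an upper bound, because strict inequalities survive a small perturbation into general position.

## 3 Perceptron capacity under a window of shifts

In this section $G=Z_m^d$, and $\pi$ acts on $C$-channel feature maps $r:Z_m^d\to\mathbb R^C$ by
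$$(\pi(t)r)(x)=r(x+t).$$
Thus $N=Cm^d$ and $N_0=C$. The view set is the **window** $S=\{0,\dots,L-1\}^d$, where $1\le L\le m$. We put $n=m-L+1$.

### 3.1 Separability of partial orbits

Our first lemma holds for any group. It is the forward half of Lemma 1 of Farrell et al., with Haar measure replaced by arbitrary weights.

**Lemma 1.** *Let $\kappa$ be a finitely supported probability distribution on $S$, and let $D$ be the rank of $\pi(\kappa)=\sum_g\kappa(g)\pi(g)$. For any anchors, the fraction of dichotomies separable on $S$ is at most $f(P,D)$.*

*Proof.* Averaging the inequalities shows that a separating $w$ also separates the points $\pi(\kappa)r^\mu$. These lie in a space of dimension $D$. ∎

Uniform weights on a window often give full rank. Better weights remove one dimension for each additional shift.

**Lemma 2.** *If $m-L$ is even, there is a probability distribution $\kappa$ on the window with $\operatorname{rank}\pi(\kappa)=Cn^d$.*

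*Proof.* The $q$-binomial theorem gives
$$\prod_{j=1}^{L-1}\left(z+e^{\mathrm i\pi(2j-L)/m}\right)=\sum_{t=0}^{L-1}z^{L-1-t}\prod_{s=1}^{t}\frac{\sin((L-s)\pi/m)}{\sin(s\pi/m)}.$$
Every angle on the right lies in $(0,\pi)$, so every coefficient is positive. The roots are $e^{\mathrm i\pi(m-L+2j)/m}$ for $1\le j\le L-1$. Since $m-L$ is even, these are distinct $m$-th roots of unity.

The cyclic shift on $\mathbb R^m$ has each $m$-th root of unity as a simple eigenvalue. Evaluating the polynomial at this shift therefore gives a matrix of rank $m-(L-1)=n$. Normalize the coefficients to sum to one, and take the product distribution over the $d$ axes. ∎

### 3.2 A function counting theorem for windows

**Theorem 1.** *Let $P\ge1$.*

*(a) On a nonempty open set of anchors, the fraction of dichotomies separable on the window is at least $f(P,Cn^d)$.*

*(b) For all anchors, this fraction is at most $f(P,Cn^d)$ if $m-L$ is even, and at most $f(P,C(n+1)^d)$ otherwise.*

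*Proof.* For even $m-L$, part (b) follows from Lemmas 1 and 2. For odd $m-L$, apply them to the window of side $L-1$, or use Cover's bound directly if $L=1$.

For (a), identify positions with $\Omega=\{0,\dots,m-1\}^d$ and let $\Omega'=\{0,\dots,n-1\}^d$. Take anchors of the form
$$r_{\theta,v}(x)=e^{\theta\cdot x}\,v,\qquad x\in\Omega,\quad\theta\in\mathbb R^d,\quad v\in\mathbb R^C.$$
If $x\in\Omega'$ and $t\in S$, then $x+t\in\Omega$ with no wrapping. Hence
$$(\pi(t)r_{\theta,v})|_{\Omega'}=e^{\theta\cdot t}\,r_{\theta,v}|_{\Omega'}.\tag{1}$$
A readout supported on $\Omega'$ therefore gives the same sign to all views of an object. It remains to put the restricted anchors in general position in $\mathbb R^{Cn^d}$.

The functions $\theta\mapsto e^{\theta\cdot x}$, $x\in\Omega'$, are linearly independent, so the restricted anchors span this space. The determinant of $Cn^d$ of them is thus a nonzero analytic function of their parameters. Almost every choice of $P$ parameter pairs consequently gives general position, and Cover's theorem applies. Finally, the separations involve finitely many strict inequalities, so they persist for nearby anchors. ∎

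**Corollary 1.** *If $m-L$ is even, then $\mathrm{VC}(\pi,S)=C(m-L+1)^d$.*

*Proof.* We have $f(P,D)=1$ exactly when $P\le D$. ∎

**Remark:** The case $L=m$ gives the dimension $N_0$ found by Farrell et al. For $d=2$, omitting just two shifts along each axis multiplies it by nine, however large the image is.

**Remark:** A subgroup with $L^d$ elements gives VC dimension $N/L^d$. A window of the same size gives $(1-o(1))N$ whenever $d$ is fixed and $L=o(m)$.

### 3.3 Capacity at a given margin

Exponential anchors have a large dynamic range, so it is natural to ask how much precision the extra capacity requires. Let $P(\gamma)$ be the largest $P$ for which there are anchors of norm at most one such that every dichotomy has a readout with $\|w\|\le1$ and
$$y^\mu w^\top\pi(t)r^\mu\ge\gamma/\sqrt P\qquad\text{for all }t\in S,\ \mu\in[P].$$
With this normalization, orthonormal points seen under a single view have $\gamma=1$.

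**Theorem 2.** *For each $d$ there is $\gamma_d>0$ such that, for $L\le m/2$ and $0<\gamma\le\gamma_d$,*
$$P(\gamma)\asymp N\min\left\{1,\frac{\log(1/\gamma)}{L}\right\}^d.$$
*The implied constants depend only on $d$.*

The proof is in Appendix A.2. The guess $N/L^d$ is thus correct at constant margin. Capacity then grows as the $d$-th power of the number of bits of precision. Order $L$ bits are necessary and sufficient to reach order $N$, independently of the image size.

## 4 Example application: the rotation groups

### 4.1 Planar rotations

Let $G=SO(2)=\mathbb R/2\pi\mathbb Z$, and let $\pi_K$ act by translation on real trigonometric polynomials of degree at most $K$. Here $N=2K+1$ and $N_0=1$, so only one object can be shattered under all rotations.

**Theorem 3.**

*(a) For every closed arc $S\ne G$ there is $c(S)>0$ with $\mathrm{VC}(\pi_K,S)\ge c(S)N$ for all $K$.*

*(b) If $S$ is finite and generates a torsion-free subgroup, then $\mathrm{VC}(\pi_K,S)/N\to1$ as $K\to\infty$.*

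The proof is in Appendix A.3. Part (a) applies even to an arc of $359^\circ$. The hypothesis of (b) holds for almost every choice of finitely many angles.

### 4.2 Spatial rotations and spectral gaps

We now give a condition under which the conclusion of Farrell et al. approximately survives. Let $G$ be any compact group, let $S=\{g_1,\dots,g_\ell\}$, and write
$$A_i=\pi(g_i),\qquad\bar A=\frac1\ell\sum_iA_i,\qquad Q^\natural=\langle\pi(g)Q\pi(g)^\top\rangle_{g\in G}.$$
The **mixing parameter** is the least $\lambda$ such that
$$\|\bar A-\langle\pi\rangle\|_{\rm op}\le\lambda,\qquad\Big\|\frac1\ell\sum_iA_iQA_i^\top-Q^\natural\Big\|_F\le\lambda\|Q\|_F\quad\text{for all }Q.\tag{2}$$
It is at most the supremum of $\|\frac1\ell\sum_i\rho(g_i)\|_{\rm op}$ over nontrivial irreducible unitary representations $\rho$.

**Theorem 4.** *There is an absolute constant $B$ such that*
$$\mathrm{VC}(\pi,S)\le B\,(1+N_0+\lambda N)\log^{3/2}(2\ell).$$

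The proof is in Appendix A.4.

**Remark:** The bound is optimal apart from the logarithm. For a one-dimensional window with $L\ge m/2$, every nontrivial character sums to zero over $Z_m$, so $\lambda\le(m-L)/L$. Theorem 1(a) then gives $\mathrm{VC}\ge N_0+\lambda N/2$.

**Corollary 2.** *For every prime $p\equiv1\pmod4$ there is a set $S\subset SO(3)$ of $\ell=p+1$ rotations, generating a free group, such that every representation of $SO(3)$ satisfies*
$$\mathrm{VC}(\pi,S)\le B\left(1+N_0+2N/\sqrt\ell\right)\log^{3/2}(2\ell).$$

*Proof.* Lubotzky, Phillips and Sarnak (1986, 1987) construct $p+1$ rotations that generate a free group and whose average has norm at most $2\sqrt p/(p+1)$ in every nontrivial irreducible representation. Apply Theorem 4. ∎

For band-limited signals on the sphere, a fixed set of views generating a torsion-free group can therefore make $\limsup\mathrm{VC}/N$ as small as we wish. By Theorem 3(b), no such set on the circle lowers this limit below one.

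## 5 Convolutional layers

Theorem 1 allows arbitrary feature maps as anchors. Nearly the same VC dimension is reached by the outputs of an actual layer. For an image $I:Z_m^d\to\mathbb R^M$ and filters $F_c:\{0,\dots,k-1\}^d\to\mathbb R^M$ with $k\le n$, consider the periodic layer
$$r_c(x)=\operatorname{ReLU}\Big(\sum_uF_c(u)\cdot I(x+u)\Big),\qquad c\in[C].$$

**Proposition 1.** *Suppose the vectors $\sum_uF_c(u)$ are nonzero and pairwise nonparallel, as holds for almost all filters when $M\ge2$. Then there are $C(n-k+1)^d$ images whose feature maps are shattered on the window.*

*Proof.* Take $I(x)=e^{\theta\cdot x}v$ on $\Omega$, and put $\hat F_c(\theta)=\sum_ue^{\theta\cdot u}F_c(u)$. For $x\in\{0,\dots,n-k\}^d$ and $t\in S$,
$$r_c(x+t)=e^{\theta\cdot t}e^{\theta\cdot x}\operatorname{ReLU}(\hat F_c(\theta)\cdot v).$$
For $\theta$ near zero, the $C$ functions $v\mapsto\operatorname{ReLU}(\hat F_c(\theta)\cdot v)$ have their kinks on distinct hyperplanes. They are therefore linearly independent, and their joint values span $\mathbb R^C$.

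Letting $\theta$ vary in an open set, the restricted feature maps span all $C(n-k+1)^d$ dimensions. A basis chosen among them is shattered, because shifts only multiply its elements by positive numbers. ∎

For example, take 64 generic $3\times3$ filters on $32\times32$ color images. Under all shifts, at most 64 images can be shattered. Under shifts of up to four pixels in each direction, the maximum lies between 30,976 and 40,000.

## 6 Discussion and Conclusion

The law of one dimension per channel depends on the views going all the way around the periodic domain. Under bounded shifts, the right dimension is the number of neurons that never see the wrap-around. A spectral gap restores an approximate form of the original law, while commuting views can be numerous and still cost almost nothing.

Our results concern the maximum over objects, as the VC dimension does. We do not claim that random or natural images attain it, and Theorem 2 shows that attaining it requires small margins.

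Three questions remain open here: the exact count when $m-L$ is odd, whether the logarithm in Theorem 4 is needed, and whether a small neighborhood of the identity in $SO(3)$ leaves a capacity proportional to $N$.

## References

- S. Chung, D. D. Lee, H. Sompolinsky. Classification and geometry of general perceptual manifolds. *Phys. Rev. X* 8, 2018.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 1965.
- K. de Leeuw, J.-P. Kahane, Y. Katznelson. Sur les coefficients de Fourier des fonctions continues. *C. R. Acad. Sci. Paris* 285, 1977.
- S. Dirksen, P. Finke, P. Geuchen. Memorization capacity of invariant convolutional neural nets. arXiv:2610.38938, 2026.
- M. Farrell, B. Bordelon, S. Trivedi, C. Pehlevan. Capacity of group-invariant linear readouts from equivariant representations. arXiv:2110.07472, 2021.
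- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 2002.
- W. Gautschi. On inverses of Vandermonde and confluent Vandermonde matrices. *Numer. Math.* 4, 1962.
- P. Hitczenko. Upper bounds for the $L_p$-norms of martingales. *Probab. Theory Relat. Fields* 86, 1990.
- A. Lubotzky, R. Phillips, P. Sarnak. Hecke operators and distributing points on the sphere, I and II. *Comm. Pure Appl. Math.* 39, 1986, and 40, 1987.
- A. Lubotzky, E. Zelmanov. Dimension expanders. *J. Algebra* 319, 2008.
- P. Rotondo, M. Cosentino Lagomarsino, M. Gherardi. Counting the learnable functions of geometrically structured data. *Phys. Rev. Research* 2, 2020.
- R. Roy, T. Kailath. ESPRIT: estimation of signal parameters via rotational invariance techniques. *IEEE Trans. Acoust. Speech Signal Process.* 37, 1989.
- H. Shao, O. Montasser, A. Blum. A theory of PAC learnability under transformation invariances. arXiv:2202.07552, 2022.
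- T. J. Suffridge. Starlike functions as limits of polynomials. *Lecture Notes in Math.* 505, 1976.
- B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.
- G. Wang. Sharp square-function inequalities for conditionally symmetric martingales. *Trans. Amer. Math. Soc.* 328, 1991.

## A Appendix

### A.1 Interpolating exponentials

We use a standard Vandermonde estimate (cf. Gautschi, 1962).

**Lemma 3.** *Let $0<\eta\le2$, and let $0\le x_0<\dots<x_{k-1}\le\pi$ have gaps at least $\eta/k$. There are numbers $|a_{js}|\le(132/\eta)^k$ with $\sum_sa_{js}e^{lx_s}=\delta_{jl}$ for $0\le j,l<k$.*

*Proof.* Let $a_{js}$ be the coefficient of $z^j$ in the $s$-th Lagrange polynomial for the nodes $z_s=e^{x_s}$. Interpolating $z^l$ gives the identity. Moreover,
$$|a_{js}|\le\prod_{s'\ne s}\frac{1+z_{s'}}{|z_s-z_{s'}|}\le\frac{((1+e^\pi)k/\eta)^{k-1}}{s!\,(k-1-s)!}\le\left(\frac{2e(1+e^\pi)}{\eta}\right)^{k-1}.$$
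The last step uses $\binom{k-1}{s}\le2^{k-1}$ and $k^{k-1}/(k-1)!\le e^{k-1}$. ∎

### A.2 Proof of Theorem 2

**Upper bound.** Let $k=\lceil\log(4/\gamma)\rceil$. Since $P(\gamma)\le N$, we may assume $k\le L$. Put $b=\lceil L/k\rceil$.

On each axis take the $k$-fold convolution of the uniform distribution on $\{0,\dots,b-1\}$, and let $\kappa$ be the product distribution. It is supported in $S$ because $k(b-1)<L$. At frequency $j$ with $0<|j|\le m/2$, the one-dimensional Fourier multiplier has modulus
$$\left|\frac{\sin(\pi bj/m)}{b\sin(\pi j/m)}\right|^k\le\left(\frac{m}{2b|j|}\right)^k.$$
This is at most $e^{-k}\le\gamma/4$ when $|j|\ge em/(2b)$. Hence $\pi(\kappa)r^\mu=z_1^\mu+z_2^\mu$, where $\|z_2^\mu\|\le\gamma/4$ and the $z_1^\mu$ lie in a common subspace of dimension
$$D\le C(1+em/b)^d\le N(4k/L)^d.$$

Let $\Xi=\{\xi\in\mathbb R^P:\sum_\mu\xi_\mu z_1^\mu=0\}$. For $\xi\in\Xi$, the readout for the labels $\operatorname{sign}\xi$ shows that
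$$\gamma\|\xi\|_1/\sqrt P\le\Big\|\sum_\mu\xi_\mu z_2^\mu\Big\|.$$
Take $\xi$ standard Gaussian on $\Xi$. Its coordinate variances are at most one and sum to at least $P-D$, so $\mathbb E\|\xi\|_1\ge\sqrt{2/\pi}\,(P-D)$. The right side has second moment at most $P\gamma^2/16$. Thus $\sqrt{2/\pi}\,(P-D)\le P/4$, which gives $P\le2D$.

**Lower bound.** Now let $1\le k\le L$ be an integer, and put $b=\lfloor L/k\rfloor\ge L/(2k)$. Apply Lemma 3 with $x_s=sb/L$ and $\eta=1/2$. On the block $\{0,\dots,2L-1\}$ define, for $0\le j<k$,
$$u_j(x)=e^{jx/L},\qquad v_j(x)=\begin{cases}a_{js}/b&\text{if }sb\le x<(s+1)b,\ 0\le s<k,\\0&\text{otherwise.}\end{cases}$$
For $0\le t<L$,
$$\sum_xv_j(x)u_l(x+t)=\delta_{jl}\cdot\frac1b\sum_{x=0}^{b-1}e^{l(x+t)/L},$$
and the last factor is at least one. The norms satisfy
$$\|u_j\|\le U:=\sqrt{2L}\,e^{2k},\qquad\|v_j\|\le V:=k\sqrt{2/L}\;264^k.$$
Hence $\sqrt k\,UV\le B_0^k$ for an absolute constant $B_0\ge e$.

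Take $d$-fold tensor products of these vectors. Place a copy in each of $\lfloor m/(2L)\rfloor^d$ disjoint blocks of each channel, extended by zero. A readout in one block sees only that block under all shifts in $S$. This gives
$$P=C\big(k\lfloor m/(2L)\rfloor\big)^d\ge N\big(k/(4L)\big)^d$$
anchors, each of norm at most $U^d$.

Any dichotomy is realized, with outputs of modulus at least one, by the corresponding signed sum of the dual vectors. Different blocks are orthogonal, so this sum has norm at most $\sqrt P\,k^{d/2}V^d$. After normalization the margin is at least $B_0^{-dk}/\sqrt P$. Choose $\gamma_d=B_0^{-d}$ and $k=\min\{L,\lfloor\log(1/\gamma)/(d\log B_0)\rfloor\}$. ∎

### A.3 Proof of Theorem 3

**Part (a).** We may assume $S=[0,2\pi-4\eta]$ with $0<\eta\le\pi/2$. Let $\psi$ be the probability density on $[-\pi,\pi]$ proportional to $\cos^{2K}(u/2)$. It is a trigonometric polynomial of degree $K$. The mean of $\cos^{2K}(u/2)$ is $\binom{2K}{K}4^{-K}\ge1/(2K+1)$, so the mass of $\psi$ outside $[-\eta,\eta]$ is at most
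$$\tau=(2K+1)\cos^{2K}(\eta/2).$$

For $0\le l<k$, extend $e^{lx}$ periodically from $[0,2\pi)$, and let the anchor $r^l$ be its convolution with $\psi$. For $x\in[\eta,2\pi-2\eta]$,
$$|r^l(x)-\beta_le^{lx}|\le\tau e^{2\pi k},\qquad\text{where }\ \beta_l=\int_{-\eta}^{\eta}\psi(u)\cosh(lu)\,du\ge1-\tau.$$
Apply Lemma 3 with $x_s=\eta+s\eta/k$, and use the readout $r\mapsto\sum_{j,s}y^ja_{js}r(x_s)$. On the view $t\in S$ of object $l$, its output is $y^l\beta_le^{lt}$, up to an error of at most
$$k^2(132/\eta)^ke^{2\pi k}\tau.$$
Since $\tau$ decays exponentially in $K$, this error tends to zero for $k=\lfloor cK\rfloor$ with $c=c(\eta)>0$ small. This proves the claim for large $K$. For the remaining $K$, use $\mathrm{VC}\ge1$.

**Part (b).** The case $S=\{0\}$ is trivial. Otherwise let $\alpha=(\alpha_1,\dots,\alpha_d)$ be a basis of the free abelian group generated by $S$. After a translation,
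$$S\subseteq\{t\cdot\alpha:t\in\{0,\dots,L-1\}^d\}$$
for some $L$. For $\omega\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, let $E_\omega$ be the plane $\mathbb C$ on which $t\in\mathbb Z^d$ acts by $e^{\mathrm i\omega\cdot t}$. Then $\pi_K$ contains $E_\alpha\oplus E_{2\alpha}\oplus\dots\oplus E_{K\alpha}$. By Weyl's criterion, the multiples of $\alpha$ are equidistributed in $\mathbb T^d$.

Fix $m\ge L$, and consider the sum of the $m^d$ planes whose frequencies form a coset $\omega+(2\pi/m)\mathbb Z^d$. The Fourier transform identifies this sum isometrically with complex functions on $\Omega=\{0,\dots,m-1\}^d$. Under this identification, $(\pi(t)r)(x)=r(x+t)$ whenever $x$ and $x+t$ lie in $\Omega$.

Equation (1) uses only this property. So $2(m-L+1)^d$ objects are shattered, by anchors and readouts on $\Omega$ that do not depend on $\omega$. Moving each frequency by at most $\eta$ in each coordinate changes each view operator by at most $dL\eta$ in norm. Shattering therefore persists for some $\eta>0$ independent of $\omega$.

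Cut $\mathbb T^d$ into cubes of side $2\pi/(mq)\le\eta$, with $q$ an integer. Each cube contains $(1+o(1))K/(mq)^d$ of the frequencies. The cubes fall into classes of $m^d$ under translation by $(2\pi/m)\mathbb Z^d$. Repeatedly choosing one frequency from each cube of a class, we group all but $o(K)$ frequencies into perturbed cosets. Superadditivity gives
$$\liminf_{K\to\infty}\frac{\mathrm{VC}(\pi_K,S)}{N}\ge\left(\frac{m-L+1}{m}\right)^d.$$
Let $m\to\infty$. ∎

### A.4 Proof of Theorem 4

A dichotomy is not separable if the views satisfy a nontrivial linear relation whose coefficients have the signs of the labels. Lemma 4 produces such signs. Lemma 5 turns the absence of these relations into a statement about singular values, and Lemma 6 bounds those singular values using (2). We write $s_j$ for the $j$-th largest singular value, which is zero beyond the rank, and $\|\cdot\|_*$ for the nuclear norm.

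We need one martingale inequality (Hitczenko, 1990; Wang, 1991). Let $M_t=\sum_{s\le t}\epsilon_sd_s$, where the $\epsilon_s$ are independent fair signs and $d_s$ depends only on earlier signs. Then, for $p\ge2$ and an absolute constant $B_1$,
$$\Big\|\max_{t\le T}|M_t|\Big\|_{L^p}\le B_1\sqrt p\,\Big\|\Big(\sum_{s\le T}d_s^2\Big)^{1/2}\Big\|_{L^p}.\tag{3}$$

Fix $\sigma=c_0/\sqrt{\log(2\ell)}\le1$, where $c_0$ is a small absolute constant. The next proof uses repeated random corrections, in the spirit of de Leeuw et al. (1977).

**Lemma 4.** *If all rows of $H_1,\dots,H_\ell\in\mathbb R^{P\times P}$ have Euclidean norm at most $\sigma$, then some $\xi\in\mathbb R^P$ satisfies $|\xi_\nu|>|(H_i\xi)_\nu|$ for all $\nu$ and $i$.*

*Proof.* Suppose not. Define a random sequence starting from $\xi(0)=0$, and put
$$b_\nu(t)=\max\Big\{1,\ \max_{s\le t,\ i}|(H_i\xi(s))_\nu|\Big\}.$$
At every time $t$, some $\nu$ has $|\xi_\nu(t)|\le b_\nu(t)$. Select the first such $\nu$, and add $\pm3b_\nu(t)$ to that coordinate with a fresh fair sign.

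After this step $|\xi_\nu|\ge2b_\nu(t)$, so $\nu$ cannot be selected again until $b_\nu$ has doubled. The squared steps in coordinate $\nu$ up to time $T$ therefore sum to at most $12\,b_\nu(T)^2$.

Let $p=2+\log\ell$ and $\beta=\max_\nu\|b_\nu(T)\|_{L^p}$, which is finite. The squared increments of the martingale $(H_i\xi(t))_\nu$ sum to at most $12\sum_\mu(H_i)_{\nu\mu}^2b_\mu(T)^2$. By the triangle inequality, this has $L^{p/2}$ norm at most $12\sigma^2\beta^2$. Applying (3) to each of the $\ell$ martingales gives
$$\beta\le1+\ell^{1/p}B_1\sqrt{12p}\;\sigma\beta\le1+\beta/2$$
for small $c_0$. Thus $\beta\le2$ for every $T$.

On every path, however, some coordinate is selected at least $T/P$ times. Hence $\sum_\nu b_\nu(T)\ge2^{T/P-1}$, which contradicts $\beta\le2$ for large $T$. ∎

**Lemma 5.** *If $P$ anchors are shattered on $S$, there are $X\in\mathbb R^{N\times N}$ and $Y\in\mathbb R^{N\times P}$ such that $Z=X\bar AY$ satisfies $\|Z\|_{\rm op}\le1$ and $\|Z\|_F^2\ge\sigma^2P$, and*
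$$\frac1\ell\sum_i\|\Pi XA_iY\|_*\le\sqrt{P\operatorname{rank}\Pi}$$
*for every orthogonal projection $\Pi$.*

*Proof.* Put $x_{\nu i}=A_ir^\nu/\ell$ and $z_\mu=\sum_ix_{\mu i}$. Call an array $h$ an *expansion* of $z_\mu$ if $z_\mu=\sum_{\nu,i}h_{\nu i}x_{\nu i}$.

*Step 1: the expansions cannot all be small.* We claim that there is no probability vector $v$, with expansions $h^\mu$ of $z_\mu$ for $\mu$ in its support $J$, such that
$$\sum_{\mu\in J}v_\mu(h^\mu_{\nu i})^2\le\sigma^2v_\nu\qquad\text{for all }\nu,i.\tag{4}$$
Otherwise $h^\mu_{\nu i}=0$ for $\nu\notin J$, and Lemma 4 applies to the $J\times J$ matrices $(H_i)_{\nu\mu}=\sqrt{v_\mu/v_\nu}\,h^\mu_{\nu i}$. For the resulting $\xi$, expanding $\sum_\mu\sqrt{v_\mu}\,\xi_\mu z_\mu$ in two ways gives
$$\sum_{\nu\in J,\ i}\sqrt{v_\nu}\,\big(\xi_\nu-(H_i\xi)_\nu\big)\,x_{\nu i}=0.$$
Each coefficient is nonzero and has the sign of $\xi_\nu$. No readout can then realize the labels $\operatorname{sign}\xi_\nu$ on $J$, which contradicts shattering.

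*Step 2: duality.* Let $\mathcal C$ be the convex hull of the arrays $(h_{\nu i}^2-\sigma^2\delta_{\mu\nu})_{\nu,i}$, over all $\mu$ and all expansions $h$ of $z_\mu$. By convexity of the square, each element of $\mathcal C$ is entrywise at least $\sum_\mu v_\mu(h^\mu_{\nu i})^2-\sigma^2v_\nu$ for some $v$ and some expansions $h^\mu$.

The set $\mathcal C$ has positive distance from the nonpositive orthant. If it did not, (4) would hold up to errors tending to zero along a sequence. Pass to a subsequence on which $v$ converges. For $\mu$ in the support of the limit, the $h^\mu$ are bounded, so we may assume that they converge too. Dropping the other nonnegative terms would give an exact solution of (4).

By strict separation, there is an array $p_{\nu i}\ge0$ whose inner product with every element of $\mathcal C$ exceeds a fixed positive number. Adding a small constant to its entries, we obtain $p_{\nu i}>0$ such that every expansion $h$ of $z_\mu$ satisfies
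$$\sum_{\nu,i}p_{\nu i}h_{\nu i}^2\ge\sigma^2p_\mu,\qquad\text{where }p_\mu=\sum_ip_{\mu i}.\tag{5}$$

*Step 3: the matrices.* Let $W=\sum_{\nu,i}x_{\nu i}x_{\nu i}^\top/p_{\nu i}$, with pseudoinverse $W^+$. Put $X=(W^+)^{1/2}$, and let $Y$ have columns $r^\mu/\sqrt{p_\mu}$.

The array $h_{\nu i}=x_{\nu i}^\top W^+z_\mu/p_{\nu i}$ is an expansion of $z_\mu$. For it, (5) reads $\|Xz_\mu\|^2\ge\sigma^2p_\mu$, so $\|Z\|_F^2\ge\sigma^2P$.

Cauchy–Schwarz gives $\sum_\mu z_\mu z_\mu^\top/p_\mu\preceq W$, so $ZZ^\top\preceq XWX\preceq I$. Finally, the nuclear norm is at most the sum of the column norms. A second use of Cauchy–Schwarz yields
$$\frac1\ell\sum_i\|\Pi XA_iY\|_*\le\sum_{\nu,i}\frac{\|\Pi Xx_{\nu i}\|}{\sqrt{p_\nu}}\le\Big(\sum_{\nu,i}\frac{p_{\nu i}}{p_\nu}\Big)^{1/2}\big(\operatorname{tr}\Pi XWX\big)^{1/2}\le\sqrt{P\operatorname{rank}\Pi}.\qquad∎$$

The last lemma combines a rescaling in the spirit of Forster (2002) with the use of conjugation averages to obtain dimension expansion, as in Lubotzky & Zelmanov (2008).

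**Lemma 6.** *Let $k$ be a positive integer with $2\lambda N\le k<N$. For all matrices $X$ with $N$ columns and $Y$ with $N$ rows,*
$$s_{4k+N_0+1}(X\bar AY)\le\frac{2\lambda N}{k^2}\cdot\frac1\ell\sum_i\|XA_iY\|_*.$$

*Proof.* By polar decomposition and continuity, we may assume that $X$ and $Y$ are positive definite $N\times N$ matrices. Over $t>0$ and positive definite $T$ commuting with $\pi$, minimize
$$\Phi=\log\det(I+tXT^{-1}X)+\log\det(I+tYTY)-2k\log t.$$

A minimizer exists. Indeed, choose $c>0$ with $X^2,Y^2\succeq cI$, and let $\tau_j$ be the eigenvalues of $T$. Then
$$\Phi\ge\sum_j\big[\phi(t/\tau_j)+\phi(t\tau_j)\big],\qquad\phi(u)=\log(1+cu)-\frac kN\log u.$$
The function $\phi$ tends to infinity at both $0$ and $\infty$, so the sublevel sets of $\Phi$ are compact.

At a minimizer, put $X'=\sqrt t\,XT^{-1/2}$ and $Y'=\sqrt t\,T^{1/2}Y$, so that $X'A_iY'=tXA_iY$. Define
$$Q_1=X'^\top X'(I+X'^\top X')^{-1},\qquad Q_2=Y'Y'^\top(I+Y'Y'^\top)^{-1}.$$
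Vary $T$ along $T^{1/2}(I+sE)T^{1/2}$, where $E$ is symmetric and commutes with $\pi$. Stationarity gives $\operatorname{tr}Q_1E=\operatorname{tr}Q_2E$, and hence $Q_1^\natural=Q_2^\natural$. Varying $t$ gives $\operatorname{tr}Q_1+\operatorname{tr}Q_2=2k$.

Both traces therefore equal $k$. Since $0\preceq Q_1,Q_2\preceq I$, both squared Frobenius norms are at most $k$. By (2),
$$\frac1\ell\sum_i\operatorname{tr}(Q_1A_iQ_2A_i^\top)\ge\|Q_1^\natural\|_F^2-\lambda k\ge\frac{k^2}{N}-\lambda k\ge\frac{k^2}{2N}.$$

The $i$-th trace is the squared Frobenius norm of the contraction $Q_1^{1/2}A_iQ_2^{1/2}$, so it is at most the nuclear norm of that matrix. Because $Q_1\preceq X'^\top X'$ and $Q_2\preceq Y'Y'^\top$, this nuclear norm is at most $\|X'A_iY'\|_*$. Thus
$$\frac t\ell\sum_i\|XA_iY\|_*\ge\frac{k^2}{2N}.\tag{6}$$

Each singular value of $X'$ above one contributes more than $1/2$ to $\operatorname{tr}Q_1$. Hence $s_{2k+1}(X')\le1$, and likewise $s_{2k+1}(Y')\le1$. Also $s_{N_0+1}(\bar A)\le\lambda$ by (2). The product inequality for singular values gives
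$$t\,s_{4k+N_0+1}(X\bar AY)\le\lambda.$$
Combining this with (6) proves the lemma. ∎

*Proof of Theorem 4.* Suppose $P$ anchors are shattered, and take $X,Y,Z$ from Lemma 5. Set
$$k_0=N_0+1+\lceil18\lambda N/\sigma\rceil.$$
For $k\ge k_0$ with $5k\le N$, let $\Pi$ project onto the top $5k$ left singular vectors of $Z$. Since $4k+N_0+1\le5k$, Lemma 6 applied to $\Pi X$ and $Y$, together with Lemma 5, gives
$$s_{5k}(Z)^2\le\frac{20\lambda^2N^2P}{k^3}.$$
This also holds trivially when $5k>N$. Summing the squared singular values in groups of five,
$$\sigma^2P\le\|Z\|_F^2\le5k_0+100\lambda^2N^2P\sum_{k\ge k_0}k^{-3}\le5k_0+\frac{150\lambda^2N^2P}{k_0^2}\le5k_0+\frac{\sigma^2P}{2}.$$
Therefore $P\le10k_0/\sigma^2$, which is the stated bound. ∎
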